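# Fletcher's second order correction algorithm with PSB updates can converge only linearly

Claude

*Autonomous unpublished manuscript*

Yuan [11] conjectured that the PSB formula provides the accuracy he needs for superlinear convergence of Fletcher's second order correction trust region algorithm. We disprove this by two polynomial examples that satisfy his assumptions and on which the convergence is only linear. The first uses the infinity norm, the unit initial matrix and special starting points. It allows every admissible rule for reducing the radius, and its rate can be arbitrarily close to one although the Dennis–Moré condition holds. The second uses the reduction factor 1/2. It works in every $p$-norm and persists on an open set of problems and initial data.

*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Second Order Correction, PSB Update, Linear Convergence.

## 1. Introduction

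We study the algorithm of Fletcher [4], in the form analysed by Yuan [11], for the problem

$$\min_x\ \phi(x)\equiv f(x)+h(c(x)), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $h$ is a polyhedral convex function. Iteration $k$ starts from a point $x^{(k)}$, a radius $\rho^{(k)}$, a multiplier estimate $\lambda^{(k)}$ and a symmetric matrix $B_k$. We omit $k$ when no confusion can arise, and write $g=\nabla f(x)$, $A=c'(x)$ and $q(d)=f(x)+g^{\rm T}d+\frac12d^{\rm T}Bd$. The step $d$ is a global solution of

$$\min\ \psi(d)\equiv q(d)+h(c(x)+Ad),\qquad \|d\|\le\rho. \tag{1.2}$$

The corrected step $s=d+\hat d$ is a global solution of

$$\min\ q(s)+h\big(c(x+d)+A(s-d)\big),\qquad \|s\|\le\rho. \tag{1.3}$$

Let $\Delta\psi=\psi(0)-\psi(d)$. The *ratio* of a step $z$ is $[\phi(x)-\phi(x+z)]/\Delta\psi$, and $r$ denotes the ratio of $d$. The algorithm also uses

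$$r_e=\big[\phi(x)-f(x+d)+q(d)-q(s)-h(c(x+d)+A(s-d))\big]/\Delta\psi. \tag{1.4}$$

The nine steps listed in [11] are equivalent to the following three.

**Fletcher's Algorithm**

*Step 1.* If $r<0.25$ and $r_e\in[0.75,1.25]$, the trial step is $\bar d=s$. Otherwise it is $\bar d=d$. Let $\bar r$ be the ratio of $\bar d$.

*Step 2.* If $\bar r>0$, accept the step by setting $x^{(k+1)}=x+\bar d$. Otherwise set $x^{(k+1)}=x$.

*Step 3.* The next radius is

- $\alpha_k\|\bar d\|$, with $\alpha_k\in[0.1,0.5]$, if $\bar r<0.25$;
- $2\rho$, if $0.25\le r\le0.75$ and $r_e\in[0.9,1.1]$;
- $2\rho$, if $0.75<\bar r\le0.9$ and $\|\bar d\|=\rho$;
- $4\rho$, if $\bar r>0.9$ and $\|\bar d\|=\rho$;
- $\rho$, in all other cases.

Let $x^*$ be a stationary point with multiplier $\lambda^*$, and let $W^*$ be the Hessian of $f+\lambda^{*\rm T}c$ at $x^*$. By the *standard conditions* we mean the assumptions of [11]: $f,c\in C^3$, ${\rm Rank}\,c'(x^*)=m$, strict complementarity, and second order sufficiency. In our examples $m=1$, $h(c)=\kappa|c|$ and $c(x^*)=0$. The conditions then say that $\nabla c(x^*)\ne0$, that $|\lambda^*|<\kappa$, and that $W^*$ is positive definite on $\nabla c(x^*)^\perp$.

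Yuan [11] proves superlinear convergence under the standard conditions when $\lambda^{(k)}\to\lambda^*$ and $B_k$ is the exact Hessian of the Lagrangian. He observes in his Section 3 that the proof needs only

$$\|(B_k-W^*)z\|/\|z\|\to0\qquad\text{for } z=d^{(k)},\ \hat d^{(k)},\ x^{(k)}-x^*. \tag{1.5}$$

He therefore recommends the PSB formula of Powell [7],

$$B_{k+1}=B_k+\frac{\sigma\delta^{\rm T}+\delta\sigma^{\rm T}}{\delta^{\rm T}\delta}-\frac{(\sigma^{\rm T}\delta)\,\delta\delta^{\rm T}}{(\delta^{\rm T}\delta)^2},\qquad \sigma=y-B_k\delta, \tag{1.6}$$

where $y$ is the change in $\nabla(f+\lambda^{(k)\rm T}c)$ from $x^{(k)}$ to $x^{(k)}+\delta$. He conjectures that (1.6) implies (1.5).

In [11] $\delta$ is $d^{(k)}$, but that symbol is overwritten when the correction is used. We treat both readings:

$$\text{version (a): }\delta=d^{(k)},\qquad\qquad\text{version (b): }\delta=\bar d^{(k)}.$$

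In both versions the update is made on every iteration.

Earlier results make the conjecture plausible. Powell [8] establishes superlinear convergence of trust region methods with PSB updates for smooth functions, and Han [5] proves local superlinear convergence of quasi-Newton methods for constrained problems. For methods that take full steps, superlinear convergence is characterized by the condition of Dennis and Moré [3], which is (1.5) along the steps only, or by its projected form (Boggs, Tolle and Wang [1]). Sarabi [9] extends this characterization to composite problems. Ouyang and Milzarek [6] obtain superlinear convergence of a different quasi-Newton trust region method when $c(x)=x$.

The closest negative result is that of Yuan [10], who shows that trust region methods without the correction may converge only linearly. Chen [2] constructs slow linear convergence for BFGS applied directly to a nonsmooth function. Neither result involves a second order correction, and to our knowledge the conjecture has not been decided in the literature.

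We show that both (1.5) and superlinear convergence itself can fail, in either version and for two independent reasons. Section 2 presents the examples. It also shows that R-linear convergence is the worst case if the matrices are bounded and the correction does not nearly cancel the step. The two lemmas are proved in the Appendix.

## 2. The results

The first example has $n=3$ and uses the infinity norm. Write

$$x=te_t+ue_u+we_w,\qquad e_t=(1,1,0)^{\rm T},\quad e_u=(1,-1,0)^{\rm T},\quad e_w=(0,0,1)^{\rm T}.$$

In these coordinates the trust region is $|d_t|+|d_u|\le\rho$, $|d_w|\le\rho$. Fix $0<\theta\le10^{-4}$, put $\mu=\theta^2$, $\nu=\theta/10$, $\kappa=1000/\theta$, and define

$$\begin{aligned}f&=(t+u)^2+u^2+\tfrac12(w+2u)^2+\tfrac13\nu t^3+(\nu-\mu-2)t^2u,\\ c&=w-t^2-\tfrac12u^2,\qquad h(c)=\kappa|c|.\end{aligned} \tag{2.1}$$

The standard conditions hold at $x^*=0$ with $\lambda^*=0$. Moreover, $W^*$ is positive definite and independent of $\theta$. We start from

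$$x^{(1)}=(\varepsilon,\ \varepsilon,\ \varepsilon^2\pm\tfrac12\varepsilon^3)^{\rm T},\qquad\rho^{(1)}=\varepsilon^3,\qquad B_1=I, \tag{2.2}$$

with the upper sign in version (a) and the lower sign in version (b). We allow any multiplier estimates such that

$$|\lambda^{(1)}|\le\kappa,\qquad|\lambda^{(k)}|\le\|x^{(k)}\|^{3/2}\quad(k\ge2). \tag{2.3}$$

At a point with $u=0$ and $t>0$, define $\omega=\rho/(\theta t)$ and $\tau=e_t+2te_w$. For $\ell\in\{0,\frac12,1\}$, consider the steps

$$T_\ell=-\rho\tau+(\ell\rho^2-c)e_w,\qquad U_\ell=-\rho e_u+(\ell\rho^2-c)e_w,$$

where $c=c(x)$. They satisfy

$$c(x+T_\ell)=(\ell-1)\rho^2,\qquad c(x+U_\ell)=(\ell-\tfrac12)\rho^2. \tag{2.4}$$

**Lemma 2.1.** *Let $\varepsilon>0$ be sufficiently small, depending only on $\theta$, and assume (2.1)–(2.3). Then all iterates have $u=0$ and $\|x^{(k)}\|=t_k>0$. Every iteration has $\|d\|=\|\bar d\|=\rho$ and is of one of the following types.*

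(i) *$d=T_0$ is accepted, and the radius is multiplied by 2 or 4.*

(ii) *$d=T_0$, $s=T_1$ is accepted, and the radius is multiplied by 4.*

(iii) *$s$ is rejected, and the radius is multiplied by $\alpha_k$. Here $(d,s)=(T_0,U_1)$ in version (a), and $(d,s)=(U_0,T_{1/2})$ in version (b).*

*Type (i) requires $\omega<0.002$, and type (iii) requires $\omega>1$. In version (a) we always have $\omega\le6$, and acceptance requires $\omega<1.3$. In version (b) the corresponding numbers are 50 and 11.*

*The matrices $B_k$ are bounded, $e_u^{\rm T}B_ke_u=2$, and $(B_k-W^*)e_t=O(t_k)$ for $k\ge3$. Finally, the second part of (2.3) holds automatically for least squares multiplier estimates, and for Fletcher's choice, which takes the multiplier of (1.2) or (1.3) after each accepted step.*

**Theorem 2.2.** *Assume (2.1)–(2.3), with $\varepsilon$ sufficiently small. In either version, for any $\alpha_k\in[0.1,0.5]$ and any choice among the global solutions of the subproblems, $x^{(k)}\to x^*$ and $\lambda^{(k)}\to\lambda^*$, but*

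$$\|x^{(k+1)}-x^*\|\ge(1-11\theta)\,\|x^{(k)}-x^*\|\qquad\text{for all }k. \tag{2.5}$$

*The trust region bound is active on every iteration, and $\rho^{(k)}\to0$. The limit (1.5) holds for $z=\delta^{(k)}$ and $z=x^{(k)}-x^*$, and it fails for $z=\hat d^{(k)}$.*

**Proof.** An accepted step multiplies $t$ by $1-\theta\omega$, where $\omega<11$. This gives (2.5).

The number $\omega$ at least doubles after an acceptance, and exceeds $0.1$ after a rejection. Hence $0.1\le\omega_k\le50$ for large $k$, and there are infinitely many rejections. Each rejection at least halves $\omega$, so at most six occur in succession. Therefore $t_k\to0$, and then $\rho^{(k)}\to0$ and $\lambda^{(k)}\to0$.

For $k\ge2$, both $\delta^{(k)}$ and $x^{(k)}$ are multiples of vectors of the form $e_t+O(t_k)$. So (1.5) holds along them. On rejected iterations, $\hat d=\pm\rho\,(e_t-e_u+O(t_k))$. Since $e_u^{\rm T}W^*e_u=8$, we have $e_u^{\rm T}(B_k-W^*)(e_t-e_u)\to6$. Thus (1.5) fails along $\hat d$. □

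Version (a) shows in particular that the direction $\hat d^{(k)}$ cannot be deleted from (1.5). The Dennis–Moré condition is therefore not sufficient for superlinear convergence of Fletcher's algorithm, even with bounded matrices.

The special starting point can be replaced by an open set if we give up polynomial data. A preliminary phase serves a similar purpose in [2].

**Corollary 2.3.** *The functions $f$ and $c$ can be changed in the half space $u>0$, remaining $C^\infty$, so that the following holds on a nonempty open set of starting points. With initial matrix $I$, radius $\varepsilon^3$ and multiplier estimate $0$, the first iteration produces the data (2.2). Theorem 2.2 then applies to the later iterations, provided that their multiplier estimates satisfy (2.3).*

**Proof.** Let $\bar x$ be the point in (2.2), and let $\bar g=\nabla f(\bar x)$. Take a ball whose closure lies in $\{u>0,\ \|x-\bar x\|<\varepsilon^3\}$. Using a smooth cutoff supported in $u>0$, redefine $f$ and $c$ on this ball as

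$$f(\bar x)+\bar g^{\rm T}(x-\bar x)+\tfrac12\|x-\bar x\|_2^2\qquad\text{and}\qquad1-\bar g^{\rm T}(x-\bar x)/\kappa.$$

For $x$ in the ball, $\psi(d)={\rm const}+\frac12\|x+d-\bar x\|_2^2$ on the trust region. Hence $x+d=\bar x$, $r>1$, $\|d\|<\rho$ and $\sigma=0$. The radius and the matrix are therefore unchanged. By Lemma 2.1, all later evaluations are made in $u\le0$. □

The second example needs no exact relation between the problem and the initial data. Let $n=2$, and let $\|\cdot\|$ be the $p$-norm for any $1\le p\le\infty$. Put $R=\|(1,1)^{\rm T}\|$, $\bar B={\rm diag}(5,1)$ and

$$f_0=\tfrac12x_1^2-2x_1x_2+\tfrac32x_2^2+\tfrac32x_1^4,\qquad c_0=\varepsilon x_2-32x_1^2,\qquad h(c)=|c|. \tag{2.6}$$

Call a pair $f,c\in C^3$ *$\eta$-close* if $f-f_0$ and $c-c_0$ have $C^2$-norms less than $\eta$ on $[-3,3]^2$. Fix $\varepsilon>0$ and let $\eta$ be small. The implicit function theorem, applied to $\nabla f+\lambda\nabla c=0$, $c=0$, gives a solution $(x^*,\lambda^*)=O(\eta)$ at which the standard conditions hold. We consider the open conditions

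$$\begin{gathered}|2\rho-R|<\eta,\qquad0<\|x-x^*\|<\eta^2,\qquad1.75<\frac{|c(x)|}{\|x-x^*\|^2}<4,\\ \max_{i,j}|B_{ij}-\bar B_{ij}|<0.01,\qquad|B_{22}-1|<\gamma.\end{gathered} \tag{2.7}$$

They define a nonempty set of $(x,\rho,B)$, because $\nabla c(x^*)\ne0$.

**Lemma 2.4.** *For each $p$ there are positive $\gamma$, $\varepsilon$ and $\eta$ with the following property. Let $f,c$ be $\eta$-close, let every $\alpha_k$ be $\frac12$, and let $|\lambda^{(k)}-\lambda^*|\le\eta$ for all $k$. Suppose that (2.7) holds at the start of iteration $k$.*

*Then iteration $k$ accepts $d$, doubles the radius, and multiplies $\|x-x^*\|$ by a factor in $[0.79,0.81]$. Iteration $k+1$ rejects $d$ and halves the radius. Both iterations have $\bar d=d$, and (2.7) holds at the start of iteration $k+2$.*

*If $|\lambda^{(1)}-\lambda^*|\le\eta$ and (2.7) holds initially, then least squares estimates and Fletcher's estimates satisfy the assumed bound and tend to $\lambda^*$.*

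**Theorem 2.5.** *Take $\gamma,\varepsilon,\eta$ from Lemma 2.4, and let $\alpha_k=\frac12$ and $|\lambda^{(k)}-\lambda^*|\le\eta$ for all $k$. For every $\eta$-close problem and all initial data satisfying (2.7), both versions give*

$$0.79\le\frac{\|x^{(k+2)}-x^*\|}{\|x^{(k)}-x^*\|}\le0.81\qquad\text{for all }k.$$

*The matrices $B_k$ are bounded, and $\|(B_k-W^*)z\|_2\ge2\|z\|_2$ for all $z$ and all odd $k$. Thus (1.5) fails along all three directions.*

**Proof.** Apply Lemma 2.4 repeatedly, decreasing $\eta$ if necessary. For odd $k$, the entries of $B_k-W^*$ are within $0.02$ of those of $\left(\begin{smallmatrix}4&2\\2&-2\end{smallmatrix}\right)$, whose eigenvalues are $1\pm\sqrt{13}$. The matrices with even $k$ are then bounded too, because $y=O(\|\delta\|)$. □

Yuan describes $\alpha_k$ as an estimate of the minimizer of $\phi(x+\alpha\bar d)$ on $[0.1,0.5]$. The value $\frac12$ can be made the exact minimizer. Add to $f_0$ a smooth function of $|x_1|$ that vanishes outside $[0.01,0.8]$ and decreases steeply on $[0.05,0.6]$. The proof of Lemma 2.4 is unaffected, since it uses $f$ only near $0$ and near $\pm(1,1)^{\rm T}$.

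The next result is a simple consequence of two lemmas in [11]. Its hypotheses hold in both examples, which therefore show the worst type of convergence possible under them.

**Theorem 2.6.** *Let $x^{(k)}\to x^*$, where the standard conditions hold, and let $x^{(k)}\neq x^*$ for all $k$. Suppose that $\{B_k\}$ is any bounded sequence of symmetric matrices, and that $\|\bar d^{(k)}\|/\|d^{(k)}\|$ is bounded away from zero. Then the convergence is at least R-linear.*

**Proof.** Let $F=\phi(x)-\phi(x^*)$, and let $C,\gamma_1,\gamma_2,\dots$ denote positive constants. Lemmas 2.1 and 2.2 of [11] give two facts for $x$ near $x^*$. First, $\|x-x^*\|\le C\sqrt F$. Second, some step $z$ with $\|z\|\le\|x-x^*\|$ satisfies

$$\phi(x)-f(x)-g^{\rm T}z-h(c(x)+Az)\ge F/2.$$

Using multiples of $z$ in (1.2), together with the convexity of $h$, we obtain

$$\Delta\psi\ge\gamma_1\sqrt F\,\min[\rho,\sqrt F]. \tag{2.8}$$

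The radius is reduced only if $r<0.25$. In that case either $\|d\|>1$ or, by Taylor's theorem, $\Delta\psi\le C\|d\|^2$. By (2.8), both alternatives give $\|d\|\ge\gamma_2\sqrt F$. Since $F_k$ does not increase, it follows by induction that $\rho^{(k)}\ge\gamma_3\sqrt{F_k}$ for large $k$. Hence each late iteration with $\bar r\ge0.25$ multiplies $F$ by at most $1-\gamma_4$.

Suppose that $N$ of the first $k$ iterations have $\bar r\ge0.25$. Then

$$F_{k+1}\le C(1-\gamma_4)^N,\qquad\sqrt{F_{k+1}}\le C\rho^{(k+1)}\le C'\,4^N2^{-(k-N)}.$$

The first bound decays geometrically in $k$ if $N\ge k/4$, and the second does so otherwise. □

## 3. Discussion

In the first example the update never measures the curvature along $e_u$. To leading order the model is constant on one edge of the trust region. The change of order $\rho^2$ from (1.2) to (1.3) can then move the solution from one end of this edge to the other. The correction becomes as long as the step, so the estimate $\|\hat d\|=o(\|d\|)$ of [11, Lemma 2.3] is lost. All trial steps tend to zero, and the radius grows only when the bound is active.

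In the second example the corrected step is never tried. Step 3 doubles an inactive bound, the updated matrix is indefinite, and the ensuing long step destroys the curvature information that has just been gained. A modification that is to restore superlinear convergence must deal with both effects.

Each example has restrictions. The first depends on the infinity norm and on an exact relation between $B_1$ and the problem, and its rate approaches one only as $\kappa$ grows. The second is stable under perturbations but uses $\alpha_k=\frac12$. We do not know whether there is a stable example with $\alpha_k=0.1$. Neither example has $B_1$ close to $W^*$.

The assumption on $\|\bar d\|/\|d\|$ in Theorem 2.6 cannot be dropped if arbitrary solutions of the subproblems are allowed. To see this, take version (b) with the infinity norm and

$$f=x_1^2,\qquad c=x_2+x_2^2-8x_1^2,\qquad h(c)=|c|,\qquad B_1=0,\qquad\lambda^{(k)}=0.$$

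Start at $(0,w)$ with $0<w<0.1$, and write $c'=1+2x_2$. As long as $\bar d_1=0$, we have $B_k=0$, and the first component of each subproblem solution is free. The choice $d_1=0$ gives $r>0.9$, and eventually the full Newton step $d_2=-c/c'$ is taken. After that step, $0<c\le\min[\rho,\rho^2]$.

For any small $\xi>0$, we may now choose $d_2=-c/c'$, $8d_1^2=c+d_2^2-\xi c'$ and $s=(0,-\xi)^{\rm T}$. Then $r<0$, $r_e=1-d_1^2/c\in[0.75,1]$ and $0<\bar r<0.25$. The new radius is at most $\xi/2$, so taking $\xi$ small delays progress for as many iterations as we wish. Repeating this after each Newton step gives $x^{(k)}\to0$, while $\|x^{(k)}\|$ exceeds any prescribed null sequence infinitely often.

## Appendix – Proofs of Lemma 2.1 and Lemma 2.4

**Proof of Lemma 2.1.** All constants in $O(\cdot)$ depend only on $\theta$. Let $a_j=e_w^{\rm T}B_je_w$ and $b_j=e_u^{\rm T}B_je_w$. We use induction on $k$, and add to the hypothesis that

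$$a_2=O(1),\qquad|a_j-a_2|\le1,\qquad|b_j-b^*|\le0.01\qquad(2\le j\le k), \tag{A.1}$$

where $b^*=2/3$ in version (a) and $b^*=-2/9$ in version (b).

Suppose that the iterations before the $k$-th are as described in the lemma. Then $\rho\le0.005t$, and for $k\le2$ we have $\rho=O(t^3)$. By (2.4), for $k\ge2$,

$$\text{either }c=0,\quad\text{or}\quad|c|\le\rho^2/4\ \text{ and }\ \omega<0.01. \tag{A.2}$$

The second case arises exactly after an iteration of type (i).

Every earlier $\delta$ is a vector $T_\ell$. In version (a), $\ell=0$. In version (b), $\ell=0,1,\frac12$ for types (i), (ii), (iii) respectively. Hence $e_u^{\rm T}\delta=0$, and (1.6) gives $e_u^{\rm T}B_ke_u=e_u^{\rm T}e_u=2$.

On the plane $u=0$,

$$e_t^{\rm T}g=2t+\nu t^2,\qquad e_u^{\rm T}g=2t+(\nu-\mu)t^2+2c,\qquad e_w^{\rm T}g=w=O(t^2),$$

and $Ad=d_w-2td_t$. So an update with $\delta=T_\ell$ has

$$\begin{aligned}-e_t^{\rm T}y/\rho&=2+\nu(2t-\rho)-2\lambda,\qquad\qquad e_w^{\rm T}y=\delta_w,\\ -e_u^{\rm T}y/\rho&=2+(\nu-\mu)(2t-\rho)+2(1-\ell)\rho+2c/\rho.\end{aligned} \tag{A.3}$$

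*The matrix.* Put $P=\tau^{\rm T}B\tau$ and $Q=e_u^{\rm T}B\tau$. The matrices $B_1$ and $B_2$ are $O(1)$, so let $k\ge3$. Mark the quantities of iteration $k-1$ by a minus sign, and let $\delta_-=T_{\ell_-}$. Let $\chi=1$ if that iteration was accepted, and $\chi=0$ otherwise. Put $\bar t=t_--\rho_-/2$, so that $|\bar t/t-1|\le0.003$.

Since $\tau=\tau_--2\chi\rho_-e_w$, we have

$$\tau=-\delta_-/\rho_-+\beta e_w,\qquad\beta=(\ell_--2\chi)\rho_--c_-/\rho_-=O(t).$$

The secant equation $B\delta_-=y_-$ now gives $B\tau=-y_-/\rho_-+\beta Be_w$. By (A.1), (A.3) and (2.3),

$$\begin{aligned}e_w^{\rm T}B\tau&=O(t),\qquad\qquad P=2+2\nu\bar t+O(t^{3/2}),\\ Q&=2+2(\nu-\mu)\bar t+\big[2(1-\ell_-)+(\ell_--2\chi)b\big]\rho_-+(2-b)c_-/\rho_-.\end{aligned} \tag{A.4}$$

Thus all entries of $B$ in the basis $\tau,e_u,e_w$ are bounded. Also $(B-W^*)e_t=O(t)$, because $W^*e_t$ has inner products $2,2,0$ with $e_t,e_u,e_w$.

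The square bracket in (A.4) equals $2-2b$ or $2$ in version (a). It equals $2-2b$, $-b$ or $1+b/2$ in version (b). By (A.1), it is positive in every case. By (A.2), the last term of $Q$ has modulus at most $0.008\,\theta t$. Consequently

$$P-2Q+2\le-2(\nu-2\mu)\bar t+0.016\,\theta t+O(t^{3/2})<0. \tag{A.5}$$

*The subproblems.* Consider the problem

$$S_\ell:\qquad\min\ q(d)+\kappa\,|c+Ad-\ell\rho^2|,\qquad\|d\|\le\rho.$$

Problem (1.2) is $S_0$. By (2.4), problem (1.3) is $S_1$ if $d=T_0$, and is $S_{1/2}$ if $d=U_0$.

On the trust region, $\partial q/\partial d_w=O(t)$, which is less than $\kappa$ in modulus. The penalty term vanishes at $d_w=2td_t+\zeta$, where $\zeta=\ell\rho^2-c$, and this value lies strictly inside $[-\rho,\rho]$. So every solution has the form $d=d_t\tau+d_ue_u+\zeta e_w$. For such $d$,

$$q(d)={\rm const}+G_td_t+G_ud_u+\tfrac12(Pd_t^2+2Qd_td_u+2d_u^2),$$

where

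$$G_t=2t+\nu t^2+O(t^3),\qquad G_u=2t+(\nu-\mu)t^2+2c+b\zeta.$$

For $k\ge3$ this uses (A.4), and for $k\le2$ it uses $\zeta=O(t^3)$.

Both partial derivatives of this function are at least $2t-2\rho-O(t^2)>0$ on $|d_t|+|d_u|\le\rho$. Hence every solution lies on the edge $d_t=\xi-\rho$, $d_u=-\xi$, $0\le\xi\le\rho$, which joins $T_\ell$ to $U_\ell$. On this edge,

$$q(d)-q(T_\ell)=\xi\,[G_t-G_u+\rho(Q-P)]+\tfrac12\xi^2(P-2Q+2). \tag{A.6}$$

For $k\le2$, (A.6) equals $\xi(\mu t^2+O(t^3))$, so the solution is $T_\ell$.

For $k\ge3$, (A.6) is strictly concave by (A.5), so only $T_\ell$ and $U_\ell$ can be solutions. Setting $\xi=\rho$ gives $\rho\,[G_t-G_u+\rho(1-P/2)]$. Therefore

$$D_\ell\equiv\frac{q(U_\ell)-q(T_\ell)}{\rho\,\theta^2t^2}=1-\frac{\omega\bar t}{10t}-b\ell\omega^2+E, \tag{A.7}$$

where $E=-(2-b)c/(\theta t)^2+O(t^{1/2})$. By (A.2), $|E|\le10^{-3}$. Using (A.1), we find the following signs.

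- In version (a), $D_0>0$ for $\omega\le6$. Also $D_1>0$ for $\omega\le1$, and $D_1<0$ for $\omega\ge1.3$.
- In version (b), $D_0>0$ for $\omega\le9$, and $D_0<0$ for $\omega\ge11$. For $\ell\ge\frac12$ we have $D_\ell\ge0.999-0.101\omega+0.1\omega^2>0$.

The solution is unique unless $D_\ell=0$. In that case the argument below applies to both solutions.

*The ratios.* For $z=T_\ell$ or $U_\ell$,

$$f(x)-q(z)=2t\rho-\rho^2+O(t^2\rho).$$

The same expression gives $f(x)-f(x+T_\ell)$, and it exceeds $f(x)-f(x+U_\ell)$ by $3\rho^2+O(t^2\rho)$. Hence

$$1.99\,t\rho\le\Delta\psi-\kappa|c|\le2.01\,t\rho.$$

By (1.4), $|r_e-1|\le3\rho^2/\Delta\psi+O(t)<0.01$. The ratio of $z$ is

$$1-\kappa|c(x+z)|/\Delta\psi+O(t), \tag{A.8}$$

with $3\rho^2/\Delta\psi$ subtracted if $z=U_\ell$.

For $k\le2$, (A.8) gives $r=1+O(t)$, so the iteration has type (i). For $k\ge3$ we use $\kappa\rho=1000\,\omega t$, together with (2.4) and (A.2), to obtain three facts.

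- The ratio of $T_1$ is $1+O(t)$.
- If $\omega\ge0.002$, then $\Delta\psi\le1.26\,\kappa\rho^2$, so the ratio of $T_0$ is less than $0.25$.
- If $\omega>1$, then $c=0$, and the ratios of $U_0$, $U_1$ and $T_{1/2}$ are negative.

Suppose that $d=T_0$. If $r\ge0.25$, the iteration has type (i), and $\omega<0.002$. If $r<0.25$, then $\bar d=s$. The case $s=T_1$ gives type (ii). The case $s=U_1$ occurs only in version (a) with $\omega>1$, and gives type (iii).

Suppose instead that $d=U_0$. This occurs only in version (b) with $\omega>9$. Then $\bar d=s=T_{1/2}$, and the iteration has type (iii).

The signs of $D_\ell$ show that acceptance requires $\omega<1.3$ in version (a), and $\omega<11$ in version (b). The next value of $\omega$ is then at most $4\omega/0.995$, which respects the bounds 6 and 50. A rejection decreases $\omega$.

*The bounds (A.1).* Since $e_u^{\rm T}\delta=0$, formula (1.6) gives

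$$b_{k+1}=b_k+\frac{(e_u^{\rm T}\sigma)\,\delta_w}{\delta^{\rm T}\delta},\qquad a_{k+1}=a_k+\frac{2(e_w^{\rm T}\sigma)\,\delta_w}{\delta^{\rm T}\delta}-\frac{(\sigma^{\rm T}\delta)\,\delta_w^2}{(\delta^{\rm T}\delta)^2}.$$

For $k=1$ we have $b_1=0$ and $c=\pm\rho/2$. By (A.3),

$$e_u^{\rm T}\sigma=-(2\pm1+O(\varepsilon))\rho,\qquad\delta_w=(\mp\tfrac12+O(\varepsilon))\rho,\qquad\delta^{\rm T}\delta=(\tfrac94+O(\varepsilon))\rho^2.$$

Hence $b_2=\pm\frac29(2\pm1)+O(\varepsilon)=b^*+O(\varepsilon)$, and $a_2=O(1)$.

For $k\ge2$ we have $\sigma=O(\rho)$ and $\delta_w=O(t\rho)$. So $a$ and $b$ change by $O(t_k)$, and it remains to bound $\sum_{j\le k}t_j$.

The radii of the accepted iterations sum to at most $\varepsilon$. If an accepted iteration has radius $\rho$, the rejections immediately following it have total radius at most $8\rho$. Thus $\sum_{j\le k}\rho^{(j)}\le9\varepsilon$.

Next, $\omega_1=\varepsilon^2/\theta$, and $\omega$ at least doubles until it reaches $0.1$, after which it stays at least $0.1$. So $t_j\le10\rho^{(j)}/\theta$ for all but $O(\log(1/\varepsilon))$ indices. It follows that $\sum_{j\le k}t_j=O(\varepsilon\log(1/\varepsilon))$, which proves (A.1) for $k+1$ when $\varepsilon$ is small.

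*The multipliers.* A least squares estimate has modulus $|Ag|/\|A\|_2^2=O(t^2)$, since $Ag=w-t\,e_t^{\rm T}g$.

On an accepted iteration the subproblem solutions have the form $T_\ell$, and the bound on $d_w$ is inactive. The corresponding multiplier is therefore $-e_w^{\rm T}(g+BT_\ell)$. This is $O(t^2)$, by (A.4) for $k\ge3$ and by $\rho=O(t^3)$ for $k\le2$. Both estimates satisfy (2.3) for small $\varepsilon$. □

**Proof of Lemma 2.4.** We choose $\gamma$, then $\varepsilon$, and then $\eta$.

*A limiting update.* Let

$$B(b)=\begin{pmatrix}1&-2\\-2&1+b\end{pmatrix}.$$

Since $d^{\rm T}B(0)d=\frac32(d_1-d_2)^2-\frac12(d_1+d_2)^2$, Hölder's inequality shows that the minimizers of this form on $\|d\|\le R$ are $\pm(1,1)^{\rm T}$. For small $b$, the minimizers of $d^{\rm T}B(b)d$ are therefore boundary points near these two.

If $p=\infty$, they remain at $\pm(1,1)^{\rm T}$, because both components of $B(b)(1,1)^{\rm T}$ are negative. If $p<\infty$, then at $d=(1+\xi,1-\xi)^{\rm T}$,

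$$R^2\,\frac{d^{\rm T}B(b)d}{\|d\|^2}=-2+b-2b\xi+(2p+4)\xi^2+O(|b|\xi^2+\xi^4),$$

and the implicit function theorem applies. In all cases the minimizers are $\pm\delta(b)$, where $\delta(b)$ is continuous and

$$\delta(b)=(1+\xi,1-\xi)^{\rm T}+O(b^2),\qquad\xi=\frac b{2p+4}.$$

Here $\xi=0$ if $p=\infty$.

Let $\Phi(b)$ be the PSB update of $B(b)$ with $\delta=\delta(b)$ and $y=\nabla f_0(\delta)$. Then $\sigma=(6\delta_1^3,\,(2-b)\delta_2)^{\rm T}$. For $b=0$ this gives $\sigma=(6,2)^{\rm T}$ and $\Phi(0)=\bar B$.

Up to terms $O(b^2)$, we have $\delta^{\rm T}\delta=2$, $\sigma_2\delta_2=2-b-4\xi$ and $\delta_2^2\,\sigma^{\rm T}\delta=8-b+4\xi$. Hence

$$\Phi_{22}(b)-1=\Big(\frac14-\frac5{2p+4}\Big)b+O(b^2). \tag{A.9}$$

The coefficient of $b$ lies in $[-\frac7{12},\frac14]$. We can thus fix $\gamma\le0.01$ so that, for $|b|\le\gamma$,

$$|\Phi_{22}(b)-1|\le\tfrac23\gamma,\qquad\max_{i,j}|\Phi_{ij}(b)-\bar B_{ij}|\le0.005,\qquad\|\delta(b)-(1,1)^{\rm T}\|_\infty\le0.1. \tag{A.10}$$

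*Iteration $k$.* In this part $\varepsilon$ is fixed, and $o(\cdot)$ refers to $\eta\to0$, uniformly over all admissible data. Put $t=x_1-x_1^*$, $\beta=(B_k)_{11}$, $b=(B_k)_{22}-1$ and $W_0=\nabla^2f_0(0)$.

Near $x^*$ we have $\nabla c=(0,\varepsilon)^{\rm T}+o(1)$. So (2.7) implies $x_2-x_2^*=o(t)$, and therefore

$$g+\lambda^*\nabla c(x)=(1,-2)^{\rm T}t+o(t).$$

The linear system $g+Bd+\lambda\nabla c(x)=0$, $c+Ad=0$ has the solution

$$d=(-t/\beta,\,0)^{\rm T}+o(t),\qquad\lambda=\lambda^*+O(t).$$

Since $B$ is positive definite, $|\lambda|<1$ and $\|d\|<\rho$, this $d$ is the unique solution of (1.2). In the same way, (1.3) has the solution $s=d+O(t^2)$, at which its penalty term vanishes, and its multiplier is $\lambda^*+O(t)$. As $g=o(1)$, we have $q(d)-q(s)=o(t^2)$.

Up to terms $o(t^2)$,

$$\Delta\psi=|c|+\tfrac12\beta d_1^2,\qquad f(x)-f(x+d)=(\beta-\tfrac12)d_1^2,\qquad c(x+d)=-32d_1^2.$$

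By (2.7), $v=|c|/d_1^2$ lies in $[43,101]$, and $|\beta-5|<0.01$. Hence

$$r=\frac{v+\beta-32.5}{v+\beta/2}+o(1)\in[0.3,0.73],\qquad r_e=\frac{v+\beta-0.5}{v+\beta/2}+o(1)\in[1,1.05].$$

So $d$ is accepted and the radius is doubled. The error is multiplied by $1-1/\beta+o(1)\in[0.79,0.81]$. The new value of $|c(x)|/\|x-x^*\|^2$ is $32/(\beta-1)^2+o(1)$, which is close to 2.

Finally, $\delta/\|\delta\|_2=\pm(1,0)^{\rm T}+o(1)$ and $y=W_0\delta+o(\|\delta\|)$. Thus (1.6) gives $B_{k+1}=B(b)+o(1)$.

*Iteration $k+1$.* Now let $\varepsilon\to0$, taking $\eta$ so small in terms of $\varepsilon$ that all the preceding $o(1)$ terms also tend to zero. The radius tends to $R$. The functions $\psi(d)-f(x)$ and $q(d)-f(x)$ both approach $\frac12d^{\rm T}B(b)d$ uniformly on bounded sets. By compactness, every solution of (1.2) approaches $\pm\delta(b)$, uniformly in $|b|\le\gamma$.

At such a solution, $c+Ad\ne0$ if $\eta$ is small relative to $\varepsilon$. Near it, $\psi$ is therefore a quadratic with an indefinite Hessian. Hence $\|d\|=\rho$.

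We have $A\to0$, and $q(d)$ approaches the least value of $q$ on the trust region. So the numerators of $r$ and $r_e$ both have upper limit at most

$$-f_0(\delta(b))-32\,\delta_1(b)^2,$$

which is negative by (A.10). Thus $\bar d=d$ is rejected, and the radius is halved, returning exactly to $\rho^{(k)}$.

Since $f_0$ is even and $\lambda^{(k+1)}$ is small, $B_{k+2}$ approaches $\Phi(b)$ for either sign of $d$. By (A.10), we may fix $\varepsilon$ and then $\eta$ so that (2.7) holds at iteration $k+2$.

We have seen that the multipliers of accepted iterations are $\lambda^*+O(\|x-x^*\|)$. The same holds for least squares estimates, which are Lipschitz functions of $x$. Because $\|x-x^*\|<\eta^2$, both kinds of estimate are within $\eta$ of $\lambda^*$ for small $\eta$, and they converge to $\lambda^*$. □
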